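# The Approximation Threshold of the Single Allocation *p*-Hub Center Problem for Discount Factors up to 3 − 2√2

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p$-hub center problem asks for $p$ hubs in a metric network such that the longest origin-destination route is as short as possible, where distances between hubs are multiplied by a discount factor $\alpha$. We study the best ratio that polynomial time algorithms can guarantee for fixed rational $\alpha$, assuming P ≠ NP. For single allocation and $0<\alpha\le 3-2\sqrt2\approx0.17$, this ratio is exactly $4/(2-\alpha+\alpha^2)$, and a simple greedy heuristic attains it. A small positive discount factor therefore makes the problem strictly harder to approximate than the $p$-center problem. For all larger $\alpha\le1$ we determine the ratio to within 7%. For $0<\alpha\le3-2\sqrt2$ we also prove that multiple allocation is strictly harder to approximate than single allocation. Its best ratio is $2+2\alpha+O(\alpha^2)$ as $\alpha\to0$.

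**Keywords:** Facility planning and design, Hub center, Approximation algorithm, Hardness of approximation.

## 1 Introduction

A carrier that promises a delivery time to all of its customers is judged by its slowest route. Hub center problems, which go back to O'Kelly and Miller [14] and Campbell [4], model the design of such networks. They differ from classical center problems in that the hubs interact. A route is long if its ends are far from their hubs, and also if these hubs are far from each other. The discount factor $\alpha$ sets the relative weight of the two effects.

Kara and Tansel [12] proved that the single allocation problem is NP-hard. Ernst, Hamacher, Jiang, Krishnamoorthy and Woeginger [8] treated both allocation rules, introduced the radius of a hub, and investigated performance guarantees for heuristics. They proved that every feasible solution is within a factor $1+2/\alpha$ of the optimum, and stated a guarantee of $2/\alpha$ for a greedy method. They also observed that $\alpha=0$ gives the $p$-center problem, for which the best possible ratio is 2 [9, 10]. Their guarantees thus grow without bound as the problem approaches a case that is completely understood.

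For single allocation without discount ($\alpha=1$), Chen et al. [5] gave a $5/3$-approximation and a lower bound of $4/3$. Further results on this case are in [6, 15]. Related work covers allocation to given hubs [3, 8], undiscounted multiple allocation with prescribed demand pairs [2], and the approximation of hub covering problems [11]. We know of no earlier work that determines the best ratio of either $p$-hub center problem for any $\alpha$ strictly between 0 and 1.

We use the models of [8]. The node set $\mathcal N$ has $N$ elements. The costs $c_{ij}\ge0$ are symmetric, satisfy the triangle inequality, and have $c_{ii}=0$. Exactly $p$ nodes are chosen as hubs. The route from $i$ to $j$ through hubs $k$ and $l$, possibly equal, costs

$$c_{ik}+\alpha c_{kl}+c_{lj}.$$

In the *uncapacitated single allocation $p$-hub center problem* (USApHCP), each node uses one hub for all of its routes, and each hub uses itself. In the *multiple allocation* problem (UMApHCP), each pair takes its cheapest route. The objective is to minimize the largest route cost over all pairs, including $i=j$. We write $z^*$ for the optimal value and put $\beta=1-\alpha$.

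For fixed rational $\alpha\in(0,1]$, let $\rho_S(\alpha)$ and $\rho_M(\alpha)$ be the infima of the ratios guaranteed by deterministic polynomial time algorithms for USApHCP and UMApHCP. We call these the *approximation thresholds*. Let $\alpha_0=3-2\sqrt2$. Our main result is that, unless P = NP,

$$\rho_S(\alpha)=\frac{4}{2-\alpha+\alpha^2}\qquad\text{for }0<\alpha\le\alpha_0 .$$

For $\alpha_0<\alpha<1$ we do not obtain the exact value, but our bounds differ by a factor of at most $77/72$. For $0<\alpha\le\alpha_0$ we also show that $\rho_M(\alpha)>\rho_S(\alpha)$ unless P = NP. This reverses the order found in [8] for given hubs, where multiple allocation is polynomial and single allocation is NP-hard.

Section 2 describes the heuristic, which runs in $O(pN^2)$ time. For every $\alpha$ its ratio is at most $9/4$ for USApHCP and less than $2.53$ for UMApHCP. Section 3 gives one reduction that serves both problems. We choose its parameters for USApHCP in Section 4 and for UMApHCP in Section 5, and conclude in Section 6.

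## 2 A greedy heuristic

### 2.1 Tolls and heights

We remove the interaction between hubs by charging each hub a fixed share of the inter-hub cost.

**Definition 2.1** *A* toll vector *is a vector $\pi\in\mathbb R^{\mathcal N}$ with $\pi_k+\pi_l\ge\alpha c_{kl}$ and $|\pi_k-\pi_l|\le c_{kl}$ for all $k,l$. The* height *of node $i$ with respect to a hub set $\mathcal H$ is $\min_{k\in\mathcal H}(c_{ik}+\pi_k)$.*

Allocate each node to a hub that attains its height. By the second condition, every hub can be allocated to itself. By the first, the objective value is at most twice the largest height.

We use $N+1$ toll vectors. The tolls *anchored* at a node $o$ are $\pi_k=\alpha c_{ok}$. The *eccentricity* tolls are $\pi_k=\frac\alpha2\max_j c_{kj}$. To each vector we apply the farthest-first rule of Gonzalez [9], with height in place of distance.

**Heuristic G**

**Step 1.** For each $o\in\mathcal N$, run Step 2 with $u_1=o$ and the tolls anchored at $o$. Run it once more with any $u_1$ and the eccentricity tolls.

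**Step 2.** For $t=2,\dots,p+1$, let $u_t$ be a node of largest height with respect to $\{u_1,\dots,u_{t-1}\}$. Repetitions are allowed. The *value* $h$ of the run is the height of $u_{p+1}$ when it is chosen.

**Step 3.** Take a run of smallest value. Open $u_1,\dots,u_p$, add arbitrary hubs until there are $p$, and allocate the nodes by height.

Each run takes $O(pN)$ time, so the total is $O(pN^2)$. Heights do not increase when hubs are added. Hence the solution returned costs at most $2h$ for the value $h$ of every run. For the same reason, every run satisfies

$$h\le c_{u_su_t}+\pi_{u_s},\qquad 1\le s<t\le p+1. \tag{1}$$

### 2.2 Performance guarantee

Define

$$U_S(\alpha)=\min\left\{\frac4{2-\alpha+\alpha^2},\ \frac{16+4\alpha}{7+\alpha+3\alpha^2+\alpha^3}\right\},$$

$$U_M(\alpha)=\min\left\{\frac2{1-\alpha+\alpha^2},\ \frac{16}{7-3\alpha+3\alpha^2+\alpha^3}\right\}.$$

The analysis balances a bound that is good when the largest hub radius is large against bounds that are good when it is small. Chen et al. [5] use a trade-off of this kind for $\alpha=1$.

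**Proposition 2.1** *For every $\alpha\in[0,1]$, Heuristic G returns a solution of value at most $U_S(\alpha)z^*$ for USApHCP and at most $U_M(\alpha)z^*$ for UMApHCP.*

**Proof.** Fix an optimal solution. Let $a(i)$ be the hub of $i$ in USApHCP, and a nearest hub to $i$ in UMApHCP. Put $r_i=c_{ia(i)}$, and let $r=r_{i_0}$ be the largest of these numbers. The round trip from $i_0$ shows that $2r\le z^*$.

The route from $i$ to $j$ has access costs of at least $r_i$ and $r_j$. The triangle inequality therefore gives

$$\alpha c_{ij}+\beta(r_i+r_j)\le z^*. \tag{2}$$

For USApHCP let $o=a(i_0)$ and $\theta=1$. For UMApHCP let $o=i_0$ and $\theta=\beta$. Then

$$\alpha c_{oj}+\beta r_j\le z^*-\theta r,\qquad j\in\mathcal N. \tag{3}$$

In the second case this is (2). In the first, the left-hand side is at most $\alpha c_{oa(j)}+r_j\le z^*-r$.

Consider the run anchored at $o$, with value $h$. Since the optimal solution has $p$ hubs, there are $s<t$ with $a(u_s)=a(u_t)$.

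If $s=1$, then (1) gives $h\le r_o+r$. For USApHCP we have $r_o=0$, so $2h\le z^*$. For UMApHCP we have $2h\le2z^*$. As $U_S\ge1$ and $U_M\ge2$, the claim follows in this case.

Suppose that $s>1$, and let $f=\max\{r_{u_s},r_{u_t}\}$. By (1) and (3),

$$h\le r_{u_t}+r_{u_s}+\alpha c_{ou_s}\le(1+\alpha)f+z^*-\theta r. \tag{4}$$

Since $f\le r$, this yields

$$h\le z^*+(1+\alpha-\theta)r. \tag{5}$$

Because $\pi_o=0$, inequality (1) also shows that $u_s$ and $u_t$ are at distance at least $h$ from $o$. Thus (3) gives $\beta f\le z^*-\theta r-\alpha h$. Multiplying (4) by $\beta$ and substituting, we obtain

$$(1+\alpha^2)h\le2(z^*-\theta r). \tag{6}$$

Add $2\theta$ times (5) to $1+\alpha-\theta$ times (6), and divide by $1+\alpha$. The result is

$$(1+\alpha^2+\beta\theta)h\le2z^*,$$

which gives the first term of $U_S$ and of $U_M$.

Now consider the eccentricity run, with value $h'$. By (2), its tolls satisfy $2\pi_k\le z^*-\beta r_k$. Apply (1) to two indices whose nodes have the same optimal hub. This gives $2h'\le z^*+(3+\alpha)r$. The value $z$ of the returned solution therefore satisfies

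$$z\le z^*+(3+\alpha)r\qquad\text{and}\qquad(1+\alpha^2)z\le4(z^*-\theta r).$$

Eliminating $r$ gives

$$z\le\frac{4(3+\alpha+\theta)}{(1+\alpha^2)(3+\alpha)+4\theta}\,z^*,$$

which is the second term in both cases. ∎

The first term of $U_S$ is at most $9/4$ for $\alpha\le1/3$, and the second is at most $9/4$ for $\alpha\ge1/3$. The second term of $U_M$ is largest at $\alpha=\sqrt2-1$, where it is less than $2.53$.

## 3 Computational complexity

Our reduction has three positive rational parameters $\sigma$, $\delta$ and $\ell$. Put

$$\tau=\alpha+\beta\sigma,\qquad\psi=\max\{0,\ell-\delta\},\qquad R=2+\alpha(\ell+1).$$

For both problems we require

$$\frac2{3-\alpha}\le\sigma\le1, \tag{7}$$

$$\tau+2\alpha\ell\le1+\alpha\delta, \tag{8}$$

$$1+\delta+\alpha\psi\ge R. \tag{9}$$

Note that (7) implies $2/3\le\sigma\le\tau\le1$.

**Proposition 3.1** *Let $\alpha\in(0,1]$ be rational and let (7)–(9) hold. It is NP-hard to distinguish $z^*\le2+\alpha\delta$ from $z^*\ge2R$*

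*(i) for USApHCP, if $\delta/2\le\ell\le\delta$;*

*(ii) for UMApHCP, if $\ell\ge\delta$ and $\psi\le\min\{\sigma,\delta/2\}$.*

The proof takes up the rest of this section. The network has one region for each vertex of a graph. In a yes-instance a region can be served in two ways. The first uses hubs of radius at most $\tau$. The second needs slightly fewer hubs, but some have radius 1, and we use it only on an independent set of regions.

The budget $p$ is so tight that this saving is needed. In a no-instance, a comparable saving leaves a node of the region badly served. The graph then has no large independent set, so this happens in two adjacent regions. Adjacent regions are placed far apart.

### 3.1 An auxiliary covering problem

A *hitting set* of a family of sets is a set that meets every member. We use three published results. Each provides a polynomial time reduction from satisfiability, where "yes" and "no" refer to the given formula.

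**(A)** (Khot, Minzer and Safra [13].) For each $\varepsilon>0$ there is a reduction to a graph on $M$ vertices. In the yes case it has an independent set of size at least $M/4$. In the no case all independent sets have size at most $\varepsilon M$. (The result holds with any constant below $1-1/\sqrt2$ in place of $1/4$.)

**(B)** (Dinur, Guruswami, Khot and Regev [7].) For each $K\ge3$ and $\varepsilon>0$ there is a reduction to a family of nonempty sets, each of size at most $K$, on $n$ elements. In the yes case it has a hitting set of size at most $(\frac1{K-1}+\varepsilon)n$. In the no case every set of at least $\varepsilon n$ elements contains a member of the family.

**(C)** (Alon, Feige, Wigderson and Zuckerman [1].) For some constant $\Delta\ge3$ there is a reduction to a graph $J$ of maximum degree at most $\Delta$ and an integer $\nu\le|V(J)|$. In the yes case $J$ has an independent set of size $\nu$. In the no case all independent sets have size at most $\nu/8$.

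We need to apply them together, with three set families on one ground set. The next statement does this. It is proved in the appendix.

**Proposition 3.2** *There are constants $\eta>0$, $K$ and $q$ such that the following can be computed from a formula in polynomial time:*

- *a graph $G$ on $M$ vertices, with a proper colouring $\chi:V(G)\to\{1,\dots,q\}$;*
- *a set $A$ of $n=Km$ elements, and a rational number $g$ with $25\eta\le g\le1$;*
- *two families $\mathcal E$ and $\mathcal F$ of nonempty subsets of $A$, where the members of $\mathcal E$ have at most $K$ elements;*
- *a partition of $A$ into members of $\mathcal E$, called* blocks*;*
- *a family $\mathcal B$ of subsets of $A$ that includes all subsets with at most $K$ elements.*

*If the formula is satisfiable, then:*

*(Y1) $G$ has an independent set of size at least $M/4$.*

*(Y2) $\mathcal E$ has a hitting set $Y$ with $|Y|+1\le(1+\eta)m$.*

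*(Y3) $\mathcal F$ has a hitting set $Z$, and some $\mathcal B'\subseteq\mathcal B$ covers $A$, such that $q|Z|+|\mathcal B'|+1\le(1-g+\eta)m$.*

*If the formula is unsatisfiable, then:*

*(N1) Every independent set of $G$ has size at most $\eta M$.*

*(N2) Every set of at least $\eta n$ elements of $A$ contains a member of $\mathcal E$ and a member of $\mathcal F$.*

*(N3) For every $j$, any $j$ members of $\mathcal B$ cover at most $Kj+gn/8$ elements.*

### 3.2 The network

We first fix a set $D$ of *directions*, and a direction $d(v)$ for each vertex $v$ of $G$. For USApHCP, let $D=\{1\}$ and $d(v)=1$. For UMApHCP, let $D=\{1,\dots,q\}$ and $d(v)=\chi(v)$.

Each vertex $v$ of $G$ has a *region* with the nodes listed in Table 1. Each node $i$ has a *level* $\lambda(i)$ and a *trace*. Every trace is a member of $\mathcal B$. We add a superscript $v$ when the region has to be named.

| Node | Index range | Level | Trace |
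|---|---|---|---|
| client $x_{ef}$ | $e\in\mathcal E,\ f\in\mathcal F$ | $\ell+1$ | $e$ |
| local node $y_a$ | $a\in A$ | $\ell+1-\sigma$ | block of $a$ |
| express node $s_{ad}$ | $a\in A,\ d\in D$ | $\ell$ | block of $a$ |
| set node $b_Q$ | $Q\in\mathcal B$ | $\ell$ | $Q$ |
| root $w$ | | $\ell$ | $\emptyset$ |

Table 1: The nodes of a region.

There are three kinds of *regional edges* inside each region.

1. Edges of length $\sigma$ join $x_{ef}$ to $y_a$ for $a\in e$. They also join $y_a$ to $y_{a'}$ and to $s_{a'd}$ whenever $a$ and $a'$ lie in the same block.
2. Edges of length 1 join $x_{ef}$ to $s_{ad}$ for $a\in f$.
3. Edges of length $\tau$ join $b_Q$ to $w$, and to $y_a$ and $s_{ad}$ for $a\in Q$.

Here $d$ ranges over $D$, the case $a=a'$ is included, and loops are omitted. Since $1-\sigma\le\sigma\le\tau$, the levels at the ends of a regional edge differ by at most its length.

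Whenever $v$ and $v'$ are equal or non-adjacent in $G$, *express edges* of length $\delta$ join $s^v_{a,d(v')}$ to $s^{v'}_{a',d(v)}$ for all $a,a'\in A$. Finally, an auxiliary point $\omega$ is joined to every node $i$ by an edge of length $\lambda(i)$.

Let $\mathcal N$ be the union of the regions, so that $\omega\notin\mathcal N$. Let $c$ be the shortest path metric of this graph, restricted to $\mathcal N$, and let

$$p=\lfloor(1-g/4+\eta)\,mM\rfloor .$$

The construction takes polynomial time.

### 3.3 Satisfiable formulas

Let $I$ be the independent set in (Y1). We open hubs as follows, and allocate every hub to itself.

*Regions outside $I$.* Open $w$ and the nodes $y_a$ with $a\in Y$. The set $Y$ meets every member of $\mathcal E$, and in particular every block. So all remaining clients, local nodes and express nodes can be allocated to local hubs within distance $\sigma$. Allocate the set nodes to $w$.

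*Regions in $I$.* Open $w$, the nodes $b_Q$ with $Q\in\mathcal B'$, and the nodes $s_{ad}$ with $a\in Z$ and $d\in D$. Allocate the remaining local and express nodes to open set nodes, and the remaining set nodes to $w$, all within distance $\tau$. For each direction, every client has an express hub of that direction within distance 1. Allocate it to one such hub per direction, which means a single hub in USApHCP. We call these clients *remote*.

By (Y1)–(Y3), at most $(1+\eta)mM-gmM/4$ hubs are open, and hence at most $p$.

Observe that $\sigma+\alpha(\ell+1-\sigma)=\tau+\alpha\ell$. So every node $i$ that is not remote has a hub $k$ with

$$c_{ik}+\alpha\lambda(k)\le\tau+\alpha\ell .$$

For a remote client the corresponding bound is $1+\alpha\ell$. The edges at $\omega$ give $c_{kl}\le\lambda(k)+\lambda(l)$. By (8), a route with at most one remote end therefore costs at most $1+\tau+2\alpha\ell\le2+\alpha\delta$.

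Now take remote clients in regions $v,v'\in I$, possibly the same. Let them use their hubs of directions $d(v')$ and $d(v)$, respectively. These hubs coincide or are joined by an express edge, so this route also costs at most $2+\alpha\delta$.

By the triangle inequality, turning a further node into a hub allocated to itself increases no route cost. We can thus reach exactly $p$ hubs, and $z^*\le2+\alpha\delta$.

### 3.4 Unsatisfiable formulas

Fix any solution with $p$ hubs. Call a client $x_{ef}$ *neglected* if $e\cup f$ is disjoint from the trace of every hub in its own region.

**Lemma 3.1** *There are adjacent vertices $v,v'$ of $G$ whose regions both contain a neglected client.*

**Proof.** Consider a region with no neglected client. By (N2), the traces of its hubs cover more than $(1-\eta)n$ elements. By (N3), it has more than $(1-\eta-g/8)m$ hubs.

If the lemma fails, then (N1) shows that there are at least $(1-\eta)M$ such regions. Hence

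$$p\ge(1-2\eta-g/8)mM>(1-g/4+\eta)mM,$$

because $g/8>3\eta$. This contradicts the choice of $p$. ∎

**Lemma 3.2** *Let $x$ be a neglected client and let $k$ be a hub in its region. If a path from $x$ to $k$ uses only regional edges and has length $L$, then $L+\alpha\lambda(k)\ge R$.*

**Proof.** Write $x=x_{ef}$. The traces of $x$ and of its regional neighbours all meet $e\cup f$, so the path has at least two edges.

Suppose that it has exactly two. Every regional neighbour of $y_a$ has $a$ in its trace. The same holds for every regional neighbour of $s_{ad}$ that is not a client. So the middle node is an express node and $k$ is a client. Then $L+\alpha\lambda(k)=2+\alpha(\ell+1)=R$.

Suppose now that it has at least three edges. By (7), $3\sigma\ge2+\alpha\sigma$. If $k$ is a client or a local node, then

$$L+\alpha\lambda(k)\ge3\sigma+\alpha(\ell+1-\sigma)\ge R.$$

Otherwise $\lambda(k)=\ell$. The path cannot then consist of exactly three edges of the first kind. Such a path would have the form $x,y_a,y_{a'},s_{a''d}$, with $a\in e$ and with $a,a',a''$ in one block, so $a$ would lie in the trace of $k$. The path therefore has an edge of length at least $\tau$, or it has at least four edges. Since $2\sigma\ge\tau$, in both cases

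$$L\ge2\sigma+\tau=3\sigma+\alpha(1-\sigma)\ge2+\alpha,$$

and the claim follows. ∎

Fix $v,v'$ as in Lemma 3.1, with neglected clients $x$ and $x'$. Define a function $\varphi$ on $\mathcal N\cup\{\omega\}$ as follows.

- In region $v$ let $\varphi=\lambda$, and in region $v'$ let $\varphi=-\lambda$.
- In all other regions, let $\varphi=\psi$ on express nodes of direction $d(v)$, and $\varphi=-\psi$ on express nodes of direction $d(v')$.
- Everywhere else, including $\omega$, let $\varphi=0$.

This is well defined, because $\psi=0$ for USApHCP and $d(v)\ne d(v')$ for UMApHCP.

**Lemma 3.3** *Along every edge, $\varphi$ changes by at most the length of the edge.*

**Proof.** For the regional edges of $v$ and $v'$ this was noted in Section 3.2. Any other regional edge has at most one express end, so the change is at most $\psi\le\sigma$. For the edges at $\omega$ we use $|\varphi(i)|\le\lambda(i)$.

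No express edge joins regions $v$ and $v'$, since these vertices are adjacent. Along an express edge inside one of these two regions, the change is 0. Along an express edge from one of them to a third region, it is $\ell-\psi\le\delta$. Along any other express edge, it is at most $2\psi\le\delta$. ∎

**Proof of Proposition 3.1.** In view of Section 3.3, it remains to show that the fixed solution has value at least $2R$. In USApHCP we may assume that $x$ and $x'$ are at distance less than $R$ from their hubs, since otherwise a round trip costs at least $2R$.

Let $(x,k,l,x')$ be the route from $x$ to $x'$. We claim that

$$c_{xk}+\alpha\varphi(k)\ge R. \tag{10}$$

Follow a shortest path from $x$ to $k$. At each point, let $\Phi$ be the length travelled so far plus $\alpha$ times the current value of $\varphi$. By Lemma 3.3 and $\alpha\le1$, the quantity $\Phi$ never decreases. It is therefore enough to find one point with $\Phi\ge R$.

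If all edges of the path are regional, Lemma 3.2 applies. Otherwise consider the first edge that is not regional.

*It is an express edge.* To reach its start, the path has used an edge of length 1 or at least two edges, so it has travelled at least 1. The express edge ends at an express node of direction $d(v)$ outside region $v'$, where $\varphi\ge\psi$. At that node $\Phi\ge1+\delta+\alpha\psi\ge R$ by (9).

*It leads to $\omega$.* By Lemma 3.3, the length travelled up to $\omega$ is at least $\varphi(x)=\ell+1$. For UMApHCP this gives $\Phi\ge1+\delta+\psi\ge R$. For USApHCP, the path must leave $\omega$ by an edge of length at least $\ell$. Then $c_{xk}\ge2\ell+1\ge1+\delta\ge R$, which we have excluded.

This proves (10). By symmetry, $c_{x'l}-\alpha\varphi(l)\ge R$. Lemma 3.3 also gives $c_{kl}\ge\varphi(k)-\varphi(l)$. Hence

$$c_{xk}+\alpha c_{kl}+c_{lx'}\ge\bigl(c_{xk}+\alpha\varphi(k)\bigr)+\bigl(c_{x'l}-\alpha\varphi(l)\bigr)\ge2R.\qquad∎$$

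## 4 The single allocation *p*-hub center problem

We can now prove the main result.

**Theorem 4.1** *Let $\alpha$ be rational with $0<\alpha\le3-2\sqrt2$. Heuristic G approximates USApHCP within*

$$\frac4{2-\alpha+\alpha^2},$$

*and it is NP-hard to achieve any smaller constant ratio.*

**Proof.** The guarantee is part of Proposition 2.1. For the lower bound take

$$\sigma=\frac2{3-\alpha},\qquad\ell=\delta=\frac{1+\alpha}{\beta}.$$

Then $\psi=0$ and $R=2/\beta=1+\delta$, so (7) and (9) hold. The slack in (8) is

$$1-\tau-\alpha\delta=1-\frac{2\beta}{3-\alpha}-\frac{2\alpha}\beta=\frac{1-6\alpha+\alpha^2}{\beta(3-\alpha)}, \tag{11}$$

which is nonnegative for $\alpha\le\alpha_0$. By Proposition 3.1(i), it is NP-hard to achieve a ratio below

$$\frac{2R}{2+\alpha\delta}=\frac4{2\beta+\alpha(1+\alpha)}=\frac4{2-\alpha+\alpha^2}.\qquad∎$$

For larger $\alpha$, condition (8) forces us to place adjacent regions relatively closer together. Only a small part of the bound is lost.

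**Proposition 4.1** *Let $\alpha$ be rational with $\alpha_0<\alpha\le1$. It is NP-hard to approximate USApHCP within any constant below*

$$L_S(\alpha)=\frac{2(13-3\alpha)}{(4-\alpha)(3+\alpha^2)}.$$

*Moreover, $U_S(\alpha)\le\frac{77}{72}L_S(\alpha)$.*

**Proof.** Keep $\sigma=2/(3-\alpha)$. Choose $\ell$ and $\delta$ so that

$$R=2+\alpha(\ell+1)=\frac{13-3\alpha}{(2-\alpha)(3-\alpha)},\qquad\delta=R-1.$$

Then (9) holds, and substitution shows that (8) holds with equality. This equality reads $\alpha(2\ell-\delta)=1-\tau$, so $\ell\ge\delta/2>0$. The condition $\ell\le\delta$ is equivalent to $\beta R\le2$, and hence to $1-6\alpha+\alpha^2\le0$, which holds for $\alpha_0<\alpha\le1$. Proposition 3.1(i) now gives the bound $2R/(2+\alpha\delta)=L_S(\alpha)$.

For the last claim, use the first term of $U_S$ when $\alpha\le1/3$ and the second when $\alpha\ge1/3$. After clearing denominators, the two inequalities become

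$$(1-3\alpha)(274-209\alpha+29\alpha^2)\ge0,$$

$$(3\alpha-1)(-95+331\alpha+93\alpha^2-29\alpha^3)\ge0 .$$

In each, both factors are nonnegative on the range concerned. ∎

**Corollary 4.1** *Unless P = NP, $\rho_S(\alpha)>2$ for every rational $\alpha$ with $0<\alpha\le1/2$.*

**Proof.** For $\alpha\le\alpha_0$ this follows from Theorem 4.1. For larger $\alpha$, the inequality $L_S(\alpha)>2$ is equivalent to $4\alpha^2-\alpha^3<1$. ∎

Table 2 lists some values. The threshold is 2 at $\alpha=0$ and below 2 near $\alpha=1$, so the corollary shows that it is not monotone in $\alpha$.

| $\alpha$ | 0.05 | 0.1 | 1/6 | 0.2 | 1/3 | 0.6 | 0.75 | 1 |
|---|---|---|---|---|---|---|---|---|
| Lower bound | 2.049 | 2.094 | 2.149 | 2.147 | 2.104 | 1.961 | 1.857 | 1.667 |
| Heuristic G | 2.049 | 2.094 | 2.149 | 2.174 | 2.250 | 2.068 | 1.927 | 1.667 |
| Bound $1+2/\alpha$ of [8] | 41 | 21 | 13 | 11 | 7 | 4.333 | 3.667 | 3 |

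Table 2: Bounds on $\rho_S(\alpha)$, rounded to three decimals. The lower bounds assume P ≠ NP.

## 5 The multiple allocation *p*-hub center problem

Under multiple allocation a client can use a different hub for each direction. The reduction can then take $\ell>\delta$, which moves adjacent regions further apart without raising the optimum of a yes-instance.

**Theorem 5.1** *Assume P ≠ NP, and let $\alpha$ be rational.*

*(i) If $0<\alpha\le\alpha_0$, then $\rho_M(\alpha)>\rho_S(\alpha)$.*

*(ii) If $0<\alpha\le1/10$, then*

$$2+\frac{2\alpha(1+\alpha)}{1+4\alpha-\alpha^2}\ \le\ \rho_M(\alpha)\ \le\ \frac2{1-\alpha+\alpha^2}.$$

*In particular, as $\alpha\to0$ we have $\rho_M(\alpha)=2+2\alpha+O(\alpha^2)$, whereas $\rho_S(\alpha)=2+\alpha+O(\alpha^2)$.*

**Proof.** (i) Take $\sigma$ and $\delta$ as in Theorem 4.1, and let $\ell=\delta+\psi$ for a small rational $\psi>0$. Then $R=2/\beta+\alpha\psi$, and (9) holds with equality.

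Since $\alpha$ is rational, $\alpha<\alpha_0$ and the slack (11) is positive. For small enough $\psi$, both (8) and the conditions of Proposition 3.1(ii) therefore hold. Hence

$$\rho_M(\alpha)\ge\frac{4/\beta+2\alpha\psi}{2+\alpha\delta}>\rho_S(\alpha).$$

(ii) The upper bound is part of Proposition 2.1. For the lower bound take

$$\sigma=\frac{\beta}{1+3\alpha},\qquad\delta=2\sigma,\qquad\ell=3\sigma,$$

so that $\psi=\sigma=\delta/2$. Condition (7) holds because $1\ge\sigma\ge9/13>20/29\ge2/(3-\alpha)$. Condition (8) holds with equality. Condition (9) reduces to $2\beta\sigma\ge1+\alpha$, and $2\beta\sigma\ge81/65>11/10$. Proposition 3.1(ii) gives

$$\rho_M(\alpha)\ge\frac{2R}{2+\alpha\delta}=2+\frac{\alpha(1+\sigma)}{1+\alpha\sigma}=2+\frac{2\alpha(1+\alpha)}{1+4\alpha-\alpha^2}.\qquad∎$$

At $\alpha=0.05$, for example, $\rho_M$ lies between $2.087$ and $2.100$, while $\rho_S\approx2.049$.

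## 6 Conclusions

Assuming P ≠ NP, we have determined the approximation threshold of USApHCP for all rational discount factors in $(0,3-2\sqrt2]$. In this range no polynomial time method has a better worst-case ratio than a farthest-first rule with tolls, and UMApHCP has a strictly larger threshold. For all other discount factors, the guarantee of the same heuristic for USApHCP is within 7% of the best possible.

Two questions remain. The first is the exact value of $\rho_S(\alpha)$ for $\alpha_0<\alpha<1$, a range that contains most of the discount factors used in the experiments of [8]. Our reduction stops being tight at $\alpha_0$ because a hub at a local node reaches many clients in three short steps, which forces (7). The second is the exact value of $\rho_M(\alpha)$, which we have found only to first order at $\alpha=0$.

## Appendix: Proof of Proposition 3.2

All reductions below are applied to the same formula. Take $\Delta$ from (C), and put

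$$\eta=\frac1{25\Delta(\Delta+1)},\qquad q=\lceil2/\eta\rceil.$$

Choose an integer $t$ such that $K=(\Delta-1)t$ satisfies $K-1\ge4/\eta$. Then choose $\varepsilon\in(0,\eta/2]$ small enough and $K'\ge3$ large enough that

$$\frac{K}{1-\varepsilon}\left(\frac1{K-1}+\varepsilon\right)\le1+\frac\eta2,\qquad\frac1{K'-1}+\varepsilon\le\frac{\eta}{2qK}. \tag{12}$$

*The graph.* Let $G_0$, on $M_0$ vertices, be given by (A). Let $G$ have vertex set $V(G_0)\times\{1,\dots,q\}$. Join $(u,i)$ to $(u',i')$ when $uu'$ is an edge of $G_0$ and $i\ne i'$. The second coordinate is a proper colouring. Taking all copies of an independent set of $G_0$ proves (Y1).

Given an independent set of $G$, the vertices of $G_0$ that have at least two copies in it are independent in $G_0$. In the no case its size is therefore at most $\varepsilon qM_0+M_0\le\eta qM_0$. This is (N1).

*The families $\mathcal E$ and $\mathcal F$.* Apply (B) with $K$ and $\varepsilon$, and choose a maximal collection of pairwise disjoint members. These are the blocks.

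If the blocks miss at least an $\varepsilon$ fraction of the elements, then the formula is satisfiable, because the missed elements contain no member. In that event we replace the whole set system by a single block on $K$ elements. Otherwise we delete the missed elements and all members that meet them. Call the resulting family $\mathcal E$.

In the yes case, (12) shows that $\mathcal E$ has a hitting set consisting of at most a fraction $(1+\eta/2)/K$ of its elements. In the no case, any set containing at least an $\eta$ fraction of its elements contains a member, since $\eta(1-\varepsilon)\ge\varepsilon$.

Let $\mathcal F$ be given by (B) with $K'$ and $\varepsilon$.

*The large sets.* Take $J$ and $\nu$ from (C). Since $J$ always has an independent set of size at least $|V(J)|/(\Delta+1)$, we may increase $\nu$ so that it is at least this large.

Give each vertex of $J$ a set of exactly $\Delta$ items: its incident edges, together with private items as needed. The total number $\mu$ of items satisfies $|V(J)|\le\mu\le\Delta|V(J)|$. So $g=\nu/\mu$ lies in $[25\eta,1]$.

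Replace each item by $t$ elements. The sets now have $\Delta t=K+t$ elements, and we call them *large*. The large sets of two distinct vertices are disjoint if the vertices are non-adjacent. Otherwise they share $t$ elements.

*A common ground set.* Replace each of these three set systems by a union of disjoint copies of itself, so that all three have the same number $n=Km$ of elements, with $m\ge4/\eta$. A constant multiple of the product of their sizes will do. Identify the three ground sets with $A$ in any way. Let $\mathcal B$ consist of the large sets and all subsets of $A$ with at most $K$ elements. It has polynomial size, as $K$ is a constant.

Taking copies preserves the relative sizes of hitting sets. Thus in the yes case $|Y|\le(1+\eta/2)m$, which gives (Y2). A set containing at least an $\eta$ fraction of $A$ contains at least that fraction of some copy of each system. This gives (N2).

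In the yes case there are $gn/t$ pairwise disjoint large sets. Cover the remaining elements by sets of size at most $K$. The resulting cover $\mathcal B'$ satisfies

$$|\mathcal B'|\le\frac{gn}t+\frac{n-(K+t)gn/t}{K}+1=(1-g)m+1.$$

By (12), $\mathcal F$ has a hitting set $Z$ with $q|Z|\le\eta m/2$. Together with $\eta m/2\ge2$, this proves (Y3).

In the no case, take any $j$ members of $\mathcal B$, and among them a maximal collection of pairwise disjoint large sets. This collection has at most $gn/(8t)$ members, each with $K+t$ elements. Every other one of the $j$ sets adds at most $K$ new elements. Indeed, either it has at most $K$ elements, or it is large and shares at least $t$ elements with the collection. The union therefore has at most $Kj+gn/8$ elements, which is (N3). ∎
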